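\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\pf}{\par\textit{Proof}: }
\newcommand{\done}{\hfill$\blacksquare$\par\smallskip}

\title{\LARGE\bf Hessian Estimation Is Necessary for\\ Smooth Robust Extremum Localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many state variables are needed to localize the maximum of an unknown quadratic field on $\R^m$ from the positions and readings of $p$ moving sensors. We consider all continuous time schemes, in open or closed loop, with bounded state and uniformly $C^1$ equations. The schemes must tolerate smooth deviations of the sensors from their commanded paths, up to an arbitrarily small positive bound. For $p<N=(m+1)(m+2)/2$, the least order that gives an asymptotic error $O(\epsilon)$ under drift of speed $\epsilon$ is exactly $N-p$. For one sensor this is $m(m+3)/2$, the number of unknowns in the location and the Hessian together, whereas $m+1$ states suffice if the path is followed exactly. For schemes with exponentially fading memory, any order below $N-p$ leaves a bias on some stationary noise-free field. If such a scheme has no bias, then its state and readings asymptotically determine the entire Hessian, along a suitable run and on an open set of fields. The lower bound holds for every smooth, locally identifiable family of fields with $N$ parameters, even when only one parameter is sought.
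\end{abstract}

\section{INTRODUCTION}

A mobile sensor that measures the intensity of a signal can locate its source without range or bearing information. The readings depend on the source location, which is wanted, and on the shape of the field, which usually is not. Near a maximum in $\R^m$, the location has $m$ coordinates and the Hessian has $m(m+1)/2$. A basic design question is whether the Hessian has to be estimated at all.

In \cite{dandach}, an adaptive law localizes a source from distance measurements. It converges exponentially under persistent excitation (PE), and its error is $O(\epsilon)$ when the source drifts at speed $\epsilon$. In \cite{dff}, Demircioglu, Fadakar and Fidan obtain these two guarantees for an unknown quadratic field. Their scheme identifies the Hessian together with the location and has $m(m+3)+1$ states. They also give a model with $2m$ parameters for diagonal Hessians, and suggest using it in general after a change of coordinates \cite[Remark 2.1]{dff}.

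Other designs suggest that the Hessian is optional. Gradient extremum seeking \cite{kw} reaches a neighbourhood of the maximum without it, and in \cite{gkn} it is estimated in order to assign the convergence rate. In \cite{ydk1,ydk2}, the residual error is removed by gains that grow without bound. In \cite{bss}, a symmetric formation supplies the gradient with no curvature estimate. Linear observer theory points the same way. With $N$ states and $p$ outputs, the full state has an observer of order $N-p$, and a functional of the state often has a much smaller one \cite{luenberger,fernando}.

The closest necessity results are the internal model principles for regulators \cite{fw,sontag}, observers \cite{ttw} and time-varying optimization \cite{bvs}. They require a model of the dynamics to be followed. A stationary maximizer is generated by $m$ integrators, so such a model need not involve the Hessian. Memory lower bounds are also known for streaming regression \cite{ssv,dks}. These count bits, limit the number of samples, and ask for the whole parameter vector.

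In this paper we show that, for smooth schemes with bounded state, the saving offered by functional observers disappears as soon as small deviations of the sensor path must be tolerated. This is so even though the deviations are measured exactly. The contribution has three parts. (1) For a locally identifiable family with $N$ parameters, a scheme with $n$ states and $p$ sensors can track even one parameter with error $O(\epsilon)$ only if
\[
n+p\ \ge\ N .
\]
The scheme may be nonlinear and time varying, and may steer the sensors. No internal stability is assumed. (2) For quadratic fields the bound is attained, so the minimal order for one sensor is $m(m+3)/2$. With no path deviations, $m+1$ states suffice. (3) An unbiased scheme with exponentially fading memory, of any order, is locally an estimator of all the parameters: along a suitable run, a static map recovers them from its state and readings. To our knowledge, these are the first results that force an estimator of unrestricted structure to carry the parameters it is not asked for.

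Section \ref{sec:problem} defines the problem. Section \ref{sec:schemes} gives the reduced order schemes and their convergence. Section \ref{sec:necessity} contains the main results, which are the lower bounds. Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusion} concludes.

\section{The Minimal Order Localization Problem}
\label{sec:problem}

The field of main interest is
\begin{equation}\label{quad}
F(\theta,y)=c_1-\tfrac12(y-x)^TH(y-x),\qquad y\in\R^m .
\end{equation}
Its parameter is $\theta=(x,\nu)\in\R^N$, where $\nu$ lists $c_1$ and the independent entries of the symmetric matrix $H$. Thus $N=(m+1)(m+2)/2$. We let $\theta$ range over a nonempty bounded open set $\Theta$, with $H$ positive definite on its closure $\bar\Theta$. The set $\Theta$ may be arbitrarily small.

The lower bounds apply to any family $F(\theta,y)$ with the following local identifiability property. In general, $x$ denotes the first one or more coordinates of $\theta\in\Theta\subset\R^N$, and $\nu$ denotes the rest.

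\begin{assumption}\label{a:field}
$F$ is $C^1$ near $\bar\Theta\times\R^m$. For $\theta\in\Theta$ and $v\ne0$, the function $y\mapsto\partial_\theta F(\theta,y)v$ does not vanish identically on any nonempty open set.
\end{assumption}

For \eqref{quad} and $v=(\delta x,\delta c_1,\delta H)$, this function is
\[
\delta c_1+\delta x^TH(y-x)-\tfrac12(y-x)^T\delta H(y-x),
\]
a nonzero polynomial. So Assumption \ref{a:field} holds.

With $p$ sensors, we write $y=(y^1,\dots,y^p)\in\R^{mp}$ for their positions and
\[
w=W(\theta,y)=\big(F(\theta,y^1),\dots,F(\theta,y^p)\big)
\]
for their readings. A \emph{scheme of order $n$} is a system
\begin{align}
\dot\xi&=f(t,\xi,y,w),\qquad \xi(0)=\xi_0\in\R^n,\label{s1}\\
\hat x&=h(t,\xi,y,w),\label{s2}\\
y&=k(t,\xi)+d(t).\label{s3}
\end{align}
Here $k$ is the commanded position and $d$ is the deviation from it. Passive localization, as in \cite{dff}, is the case $k=\bar y(t)$. Extremum seeking uses a $k$ that depends on $\xi$. Known functions of time, such as dithers, cost no states.

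Fix an integer $r\ge0$ and a tolerance $\eta\ge0$. Let $\D_\eta$ be the set of smooth $d$ with $|d^{(j)}(t)|\le\eta$ for all $t\ge0$ and $0\le j\le r$. Let $\mathcal S_\epsilon$ be the set of $C^1$ sources $\theta(t)=(x(t),\nu)\in\Theta$ with $\nu$ constant and $|\dot x|\le\epsilon$.

\begin{assumption}\label{a:scheme}
(i) The maps $f,h,k$ and their first partial derivatives in $(\xi,y,w)$ are bounded and uniformly continuous on $[0,\infty)\times C$ for every compact $C$.
(ii) For some $\epsilon_0>0$, all solutions with $d\in\D_\eta$ and $\theta(\cdot)\in\mathcal S_{\epsilon_0}$ exist on $[0,\infty)$ and stay in one compact set.
\end{assumption}

For $0\le\epsilon\le\epsilon_0$, the accuracy of a scheme is
\[
E(\epsilon)=\sup_{d\in\D_\eta,\ \theta(\cdot)\in\mathcal S_\epsilon}\ \limsup_{t\to\infty}|\hat x(t)-x(t)| .
\]
The scheme is \emph{unbiased} if $E(0)=0$. It is \emph{drift robust} if $E(\epsilon)=O(\epsilon)$ as $\epsilon\to0$, which is the type of guarantee proved in \cite{dandach,dff}.

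\par\textit{Problem 1}: Find the least order of a drift robust scheme that satisfies Assumption \ref{a:scheme}, and determine what its state must contain.

Some results use exponentially fading memory. We call a scheme \emph{stable} if there are $M,\lambda>0$ such that any two runs with inputs in $\D_\eta\times\mathcal S_{\epsilon_0}$ satisfy
\begin{multline}\label{stable}
|\xi(t)-\xi'(t)|\le M\int_0^te^{-\lambda(t-s)}\big(|d(s)-d'(s)|\\
+|\theta(s)-\theta'(s)|\big)\,ds .
\end{multline}

\section{The Proposed Reduced Order Schemes}
\label{sec:schemes}

This section concerns the field \eqref{quad}. As in \cite{dff}, but keeping the constant term, write $F=\phi(y)^T\vartheta$. Here $\phi$ lists the $N$ monomials of degree at most two, and $\vartheta$ lists their coefficients. For sources in $\mathcal S_\epsilon$ we have $|\dot\vartheta|=O(\epsilon)$. Both $H$ and $Hx$ are linear in $\vartheta$. Hence there is a smooth compactly supported map $g$ with $g(\vartheta)=x$ for all $\theta\in\bar\Theta$. Let $\Phi(y)$ be the $p\times N$ matrix with rows $\phi(y^i)^T$, so that $w=\Phi(y)\vartheta$. We take $k=\bar y(t)$.

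\begin{assumption}\label{a:path}
The path $\bar y$ is $C^2$ and $T$-periodic, and $\Phi(\bar y(t))$ has rank $p$ for all $t$. No $v\neq0$ satisfies $\Phi(\bar y(t))v=0$ for all $t$.
\end{assumption}

The last condition is PE, and the rank condition is automatic for $p=1$. Such paths exist for every $p<N$. Indeed, place the sensors at $p$ points with independent vectors $\phi(y^i)$. Then move one sensor around a small nearby loop through $N$ points at which the values of $\phi$ are independent.

\subsection{Localization Along a Perturbed Path}

The following design is a time-varying reduced order observer in the sense of \cite{luenberger}. Let $\Pi(t)$ be the orthogonal projector onto the row space of $\Phi(\bar y(t))$. Define
\[
\dot U=-\dot\Pi U,\qquad L=(U+\dot U)^T,
\]
where the $N-p$ columns of $U(0)$ are an orthonormal basis of $\ker\Pi(0)$. These are known functions of time. The identity $\dot\Pi=\dot\Pi\Pi+\Pi\dot\Pi$ gives $\frac{d}{dt}(\Pi U)=\dot\Pi(\Pi U)$, so $\Pi U=0$. It also shows that $\dot\Pi$ maps $\ker\Pi$ into the range of $\Pi$. Therefore
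\begin{equation}\label{frame}
U^T\dot U=0,\quad U^TU=LU=I,\quad \dot LU=-\dot U^T\dot U .
\end{equation}
The scheme is
\begin{equation}\label{observer}
\hat\vartheta=\begin{bmatrix}L(t)\\ \Phi(y)\end{bmatrix}^{-1}\begin{bmatrix}\xi\\ w\end{bmatrix},\quad
\dot\xi=\dot L(t)\hat\vartheta,\quad \hat x=g(\hat\vartheta).
\end{equation}
Since $LU=I$ and $U$ spans $\ker\Phi(\bar y)$, the inverse exists and is uniformly bounded for $y$ within a fixed distance of $\bar y(t)$. We cut it off smoothly farther away.

\begin{thm}\label{t:upper}
Let $1\le p<N$ and let Assumption \ref{a:path} hold. There is $\eta_0>0$, depending only on $\bar y$, such that for $\eta\le\eta_0$ the scheme \eqref{observer} of order $N-p$ satisfies Assumption \ref{a:scheme} and is stable and drift robust. For a stationary source, $\hat x\to x$ exponentially.
\end{thm}
\pf Put $\tilde\xi=\xi-L\vartheta$ and $\tilde\vartheta=\hat\vartheta-\vartheta$. Then $L\tilde\vartheta=\tilde\xi$ and $\Phi(y)\tilde\vartheta=0$, so $\tilde\vartheta=(U+O(\eta))\tilde\xi$. By \eqref{frame},
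\begin{equation}\label{err}
\dot{\tilde\xi}=\big(-\dot U^T\dot U+O(\eta)\big)\tilde\xi-L\dot\vartheta .
\end{equation}
First let $d=0$ and $\dot\vartheta=0$. Then $\tilde\vartheta=U\tilde\xi$ has the same norm as $\tilde\xi$, lies in $\ker\Pi$, and obeys
\[
\dot{\tilde\vartheta}=-\big(\dot\Pi+(I-\Pi)\dot\Pi^2\big)\tilde\vartheta,\qquad
\tfrac{d}{dt}|\tilde\vartheta|^2=-2|\dot\Pi\tilde\vartheta|^2 .
\]
This system is $T$-periodic. If the norm does not decrease over a period, then $\dot\Pi\tilde\vartheta=0$ on that period. So $\tilde\vartheta$ is constant, and it is zero by PE. Hence the period map is a strict contraction on $\ker\Pi(0)$, and $\dot{\tilde\xi}=-\dot U^T\dot U\tilde\xi$ is uniformly exponentially stable.

This property persists under the $O(\eta)$ term in \eqref{err} when $\eta$ is small. Boundedness, exponential convergence and $E(\epsilon)=O(\epsilon)$ follow. The difference of two runs obeys the homogeneous part of \eqref{err} with a forcing $O(|d-d'|+|\theta-\theta'|)$, which gives \eqref{stable}. Finally, $L$ and $\dot L$ are bounded and uniformly continuous, which gives Assumption \ref{a:scheme}(i). \done

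\subsection{Localization Along an Exact Path}

When the path is followed exactly, the Hessian can be avoided.

\begin{thm}\label{t:exact}
Let $p=1$ and $\eta=0$, and let Assumption \ref{a:path} hold. Then there is a stable, drift robust scheme of order $m+1$ that satisfies Assumption \ref{a:scheme}.
\end{thm}
\pf Put $\sigma(t)=\frac2T\sin^2(\pi t/T)$, $\bar\phi=\phi(\bar y)$ and
\[
b(t)=\sigma(t)\Big(\int_0^T\sigma\bar\phi\bar\phi^T\,ds\Big)^{-1}\bar\phi(t).
\]
Then $\int_0^T\sigma\,dt=1$, and $\int_0^Tbw\,dt=\vartheta$ for a stationary source. The state is $(\hat x,\zeta)\in\R^{m+1}$, and the scheme repeats a cycle of $2m$ periods. In period $2i-1$, with local time $t\in[0,T]$, it holds $\hat x$ fixed and sets
\[
\dot\zeta=-a\sigma\zeta+e^{a\int_t^T\sigma}\,\partial_i\phi(\hat x)^Tb(t)\,w .
\]
In period $2i$ it changes only $\hat x_i$, by $\dot{\hat x}_i=\gamma\sigma\zeta$. The right sides vanish at the ends of each period, so Assumption \ref{a:scheme}(i) holds.

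With $u=\hat x-x$ and a stationary source, the two periods give
\[
\zeta^+=e^{-a}\zeta-(Hu)_i,\qquad u_i^+=u_i+\gamma\zeta^+ .
\]
Choose $\gamma>0$ with $\gamma H_{ii}<2$ for all $i$ on $\bar\Theta$. If $e^{-a}$ is replaced by zero, this step ignores $\zeta$ and lowers $u^THu$ by $\gamma(2-\gamma H_{ii})(Hu)_i^2$. A full cycle then lowers $u^THu$ strictly unless $u=0$, so the cycle map has spectral radius below one. By continuity and compactness, its powers decay exponentially, uniformly on $\bar\Theta$, for some finite $a$.

Drift adds $O(\epsilon)(1+|u|+|\zeta|)$ to each step. For small $\epsilon$ the state is thus bounded, and $\limsup|u|=O(\epsilon)$ at the ends of the periods. Within a period $\hat x$ moves along a segment, so $E(\epsilon)=O(\epsilon)$. The equations are affine in the state, with coefficients affine in $w$, and their homogeneous part is uniformly exponentially stable for small $\epsilon$. This gives \eqref{stable}. \done

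\section{Necessity of Hessian Estimation}
\label{sec:necessity}

Throughout this section, $F$ is any family that satisfies Assumption \ref{a:field}, and $\eta>0$. Assumption \ref{a:scheme} is in force until Subsection \ref{sub:lip}.

Counting dimensions at one instant cannot prove a lower bound. A small state confuses different values of $\nu$, but this may be harmless, as Theorem \ref{t:exact} shows. Our argument uses the fact that the confused directions are fixed before the next sensor position is known. If there are more than $p$ of them, a slight change of that position lets them explain any small change in the next reading, with no change in $x_1$. Repeating this makes the scheme blind to drift. Lemmas \ref{l:steady} and \ref{l:paths} reduce the problem to a setting in which this argument is exact.

\subsection{Drifting Extremum}

By the Arzel\`a--Ascoli theorem, there are times $\tau_l\to\infty$ such that the shifts of $f,h,k$ by $\tau_l$ converge, with their first partial derivatives, uniformly on compact sets. We call the resulting system the \emph{limit scheme}. Write $z=(\xi,\theta)$. For a stationary source, the limit scheme takes the form
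\begin{equation}\label{limit}
\dot z=G(t,z,d),
\end{equation}
where the $\theta$ component of $G$ is zero.

Let $\D^\circ$ be the set of smooth $d$ with compact support in $(0,\infty)$ and $\sup|d^{(j)}|<\eta$ for $0\le j\le r$. A \emph{drift profile} is a smooth scalar function $\chi$ with compact support in $(0,\infty)$ and $|\dot\chi|\le1$. Let $e_1$ be the first unit vector of $\R^N$, so that the source $\theta+\epsilon\chi(t)e_1$ drifts in $x_1$ only.

The first lemma turns asymptotic accuracy into exact identities. Its proof adapts the locking sequence argument of \cite{blum}. Property (b) plays the role of signal detection in \cite{sontag}.

\begin{lem}\label{l:steady}
Suppose $E(\epsilon_j)\le K\epsilon_j$ for a sequence $\epsilon_j\downarrow0$. Then there is a nonempty set $Z\subset\R^n\times\Theta$ with the following properties. In (a) and (b), the limit scheme starts at time $0$ from any $(\xi,\theta)\in Z$, with any $d\in\D^\circ$.

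(a) If the source is stationary, the solution exists and has $\hat x(t)=x$ for all $t\ge0$.

(b) If the source is $\theta+\epsilon\chi e_1$ for a drift profile $\chi$, then
\[
\big|\,\partial_\epsilon\hat x_1(t)|_{\epsilon=0}-\chi(t)\big|\le2K+2\quad\text{for all }t\ge0 .
\]

(c) The projection to $\Theta$ of each nonempty relatively open subset of $Z$ has positive outer Lebesgue measure.
\end{lem}
\pf Fix $\theta\in\Theta$ and $j$. Call $(d,\chi)$ an excursion if $d\in\D^\circ$, $\chi$ is a drift profile, and the source $\theta+\epsilon_j\chi e_1$ stays in $\Theta$. We claim that there are an excursion $\omega_j$ and a time $T_j$ beyond its support with this property: for every excursion $\omega$ supported in $(T_j,\infty)$, the run of the original scheme with $\omega_j+\omega$ satisfies
\begin{equation}\label{lock}
|\hat x(t)-x(t)|\le(K+1)\epsilon_j\quad\text{for all }t\ge T_j .
\end{equation}
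Otherwise we could append excursions one after another, each producing a violation of \eqref{lock}. We start each one at least one time unit after the preceding support and the preceding violation. Their sum defines an input in $\D_\eta\times\mathcal S_{\epsilon_j}$. By causality all the violations occur for this input, which contradicts $E(\epsilon_j)\le K\epsilon_j$.

Choose $l(j)\ge j$ with $\tau_{l(j)}\ge T_j$. Let $\xi^j$ be the state at time $\tau_{l(j)}$ in the run with $\omega_j$. Along a subsequence, $\xi^j\to\xi_\theta$.

Now fix $d\in\D^\circ$ and a drift profile $\chi$. Start the scheme shifted by $\tau_{l(j)}$ from $\xi^j$, with deviation $d$ and source $\theta+\epsilon\chi e_1$. Denote its error $\hat x-x$ by $\Delta_j(t,\epsilon)$. For large $j$ and $0\le\epsilon\le\epsilon_j$, this run is a continuation covered by \eqref{lock}. Its state therefore stays in a fixed compact set, and $|\Delta_j(t,\epsilon)|\le(K+1)\epsilon_j$. Taking $\epsilon=0$ and $j\to\infty$ gives (a) at $(\xi_\theta,\theta)$. By the mean value theorem, the first component of $\partial_\epsilon\Delta_j(t,\epsilon)$ has modulus at most $2K+2$ at some $\epsilon\in(0,\epsilon_j)$. The solutions and their variational equations converge on $[0,t]$, so (b) follows.

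Let $Z_0=\{(\xi_\theta,\theta):\theta\in\Theta\}$. Obtain $Z$ by removing all relatively open subsets of $Z_0$ that have null projection. Countably many of them cover their union, so the removed part has null projection. Hence $Z$ is nonempty and satisfies (c). \done

We say that the limit scheme is \emph{driven by $y$} when \eqref{s3} is discarded and the path $y(\cdot)$ is prescribed. The next lemma shows that exactness for smooth deviations forces exactness for small discontinuous ones, although no sensor has to perform them. It uses a maximal rank argument of the kind found in the theory of orbits \cite{sussmann}. A piecewise continuous path may take arbitrary values at its jump times and endpoints.

\begin{lem}\label{l:paths}
Let $Z$ be as in Lemma \ref{l:steady}. There are $z^*\in Z$, $d^*\in\D^\circ$, $t_1>0$ and smooth $d_1,\dots,d_\ell$ with compact support in $(0,t_1)$ for which the following holds. Let $\Gamma(t,z,\alpha)$ solve \eqref{limit} from $z$ with $d=d^*+\sum\alpha_id_i$. Let $y^*$ be the sensor path of the solution $\Gamma(\cdot,z^*,0)$. For every $t_2>t_1$ there is $\delta>0$ such that, if $z\in Z$, $y$ is piecewise continuous, and
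\[
|z-z^*|<\delta,\quad|\alpha|<\delta,\quad\sup_{[t_1,t_2]}|y-y^*|<\delta,
\]
then the solution driven by $y$ from $\Gamma(t_1,z,\alpha)$ at time $t_1$ has $\hat x=x$ on $[t_1,t_2]$.
\end{lem}
\pf Let $X(t,z,d)$ be the solution of \eqref{limit}. For $t>0$, $z\in Z$ and $d\in\D^\circ$, consider the derivatives of $X(t,z,\cdot)$ at $d$ in all smooth directions with compact support in $(0,\infty)$. They form a subspace of $\R^{n+N}$. Choose $(t_0,z^*,d^*)$ to maximize its dimension $\ell$, which may be zero. Each derivative is the integral over $[0,t_0]$ of a continuous kernel against the direction. Hence a basis is produced by directions $d_1,\dots,d_\ell$ supported in $(0,t_0)$. Put $t_1=t_0+1$.

Given $t_2$, take a bounded open interval $I\supset[t_1,t_2]$ and a smooth scalar $\beta$, compactly supported in $(t_0,\infty)$, with $\beta=1$ on $I$. For $c\in\R^{mp}$ define the $C^1$ map
\begin{equation}\label{gamma}
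\Gamma(t,z,\alpha,c)=X\Big(t,z,d^*+\sum\alpha_id_i+\beta c\Big).
\end{equation}
We omit $c$ when it is zero. Transition matrices are invertible, so $\partial_\alpha\Gamma(t,z^*,0)$ is injective for all $t\ge t_0$. Hence there are $a,b>0$ such that, for $t\in I$ and $|z-z^*|,|\alpha|,|c|<a$, the deviation in \eqref{gamma} lies in $\D^\circ$, the derivatives of $\Gamma$ are bounded, and
\begin{equation}\label{embed}
|\Gamma(t,z,\alpha,c)-\Gamma(t,z,\alpha',c)|\ge b|\alpha-\alpha'|
\end{equation}
whenever $|\alpha'|<a$. In particular,
\[
M_z=\{(t,\Gamma(t,z,\alpha)):t\in I,\ |\alpha|<a\}
\]
is an embedded $C^1$ manifold.

From now on let $z\in Z$. Maximality of $\ell$ gives $\partial_c\Gamma=(\partial_\alpha\Gamma)Q$, where $Q$ is continuous and $\|Q\|\le\rho$ for a constant $\rho\ge1$. For fixed $t$ and $z$, the point $\Gamma(t,z,\alpha(s),sc)$ is constant along any solution of
\[
d\alpha/ds=-Q(t,z,\alpha,sc)\,c,\qquad 0\le s\le1 .
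\]
Solutions exist by Peano's theorem. Integrate backward from $s=1$, and forward from $s=0$. When $|\alpha|+\rho|c|<a$, this gives $\alpha'$ and $\alpha''$ within $\rho|c|$ of $\alpha$ such that
\begin{align}
\Gamma(t,z,\alpha,c)&=\Gamma(t,z,\alpha'),\label{in}\\
\Gamma(t,z,\alpha)&=\Gamma(t,z,\alpha'',c).\label{out}
\end{align}

Let $|\alpha|<a/2$ and $|c|<a/(4\rho)$. By \eqref{out}, the point $\Gamma(t,z,\alpha)$ is reached from $z$ by a deviation in $\D^\circ$ whose value at time $t$ is $d^*(t)+c$. This has two consequences. First, by Lemma \ref{l:steady}(a),
\begin{equation}\label{exact}
\hat x=x\ \text{ at }\ \big(t,\ \Gamma(t,z,\alpha),\ d^*(t)+c\big).
\end{equation}
Second, by \eqref{in}, the graph over $I$ of that solution lies in $M_z$. Its velocity is therefore tangent to $M_z$. Thus, with $\Gamma=\Gamma(t,z,\alpha)$,
\begin{equation}\label{tangent}
G(t,\Gamma,d^*(t)+c)=\partial_t\Gamma+(\partial_\alpha\Gamma)A(t,z,\alpha,c).
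\end{equation}
Since $\partial_t\Gamma=G(t,\Gamma,d^*(t))$, the function $A$ is continuous and $|A|=O(|c|)$ uniformly.

Given $y$, solve
\begin{equation}\label{alpha}
\dot\alpha=A(t,z,\alpha,c),\qquad c=y(t)-k(t,\xi)-d^*(t),
\end{equation}
where $\xi$ is the first component of $\Gamma(t,z,\alpha)$ and $k$ belongs to the limit scheme. Here $|c|=O(|y-y^*|+|z-z^*|+|\alpha|)$. By Peano's theorem and Gronwall's inequality, for small $\delta$ a solution exists on $[t_1,t_2]$ with $|\alpha|\le a/4$ and $|c|\le a/(8\rho)$. By \eqref{tangent} and uniqueness, $\Gamma(t,z,\alpha(t))$ is the solution driven by $y$. Now \eqref{exact} applies. \done

\begin{lem}\label{l:rank}
Let $\theta\in\Theta$ and let $V\subset\R^N$ be a subspace. The restriction of $\partial_\theta W(\theta,u)$ to $V$ has rank $\min(p,\dim V)$ for all $u$ in an open dense subset of $\R^{mp}$.
\end{lem}
\pf Openness is clear. For density, place the sensors one at a time in prescribed open sets. Suppose some nonzero $v\in V$ is annihilated by the rows chosen so far. Assumption \ref{a:field} then provides a position for the next sensor whose row does not annihilate $v$, and the rank increases. \done

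The next lemma is the central step. Write $z^*=(\xi^*,\theta^*)$, and put $t_2=t_1+2K+4$ and $z_1=\Gamma(t_1,z^*,0)$.

\begin{lem}\label{l:main}
In the setting of Lemmas \ref{l:steady} and \ref{l:paths}, there is a $C^1$ submanifold $S$ of $\R^{n+N}$, of dimension at least $N$, that contains $\Gamma(t_1,z,\alpha)$ for all $z\in Z$ near $z^*$ and all small $\alpha$. Moreover, there are a path $y$ as in Lemma \ref{l:paths} and a time $s\in[t_1,t_2]$ such that the map
\[
z(t_1)\longmapsto(\xi(s),w(s))
\]
of the system driven by $y$ has injective differential on $T_{z_1}S$.
\end{lem}
\pf \emph{Step 1: the manifold.} Consider the $C^1$ functions near $z_1$ that vanish at $\Gamma(t_1,z,\alpha)$ for all $(z,\alpha)\in Z\times\R^\ell$ close enough to $(z^*,0)$. Their differentials at $z_1$ form a vector space. Choose finitely many such functions whose differentials are a basis, and let $S$ be their common zero set near $z_1$. Then $S$ is a $C^1$ manifold, and the differential of every such function vanishes on $P=T_{z_1}S$. The flow preserves $\theta$, so the projection of $S$ to $\R^N$ is not null, by Lemma \ref{l:steady}(c). Hence $\dim S\ge N$.

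Fix a path $y$ as in Lemma \ref{l:paths}. The final error $\hat x_1(t_2)-x_1$, as a function of $z(t_1)$, is one of the functions just considered. Therefore every initial variation $(\zeta,v)\in P$ produces
\begin{equation}\label{first}
\delta\hat x_1(t_2)=v_1 .
\end{equation}

\emph{Step 2: the response to drift is nonzero.} Linearize \eqref{s1}--\eqref{s2} in $(\xi,w)$ along the solution driven by $y$ from $z_1$. If $\delta\xi(s)=0$, variation of constants gives
\begin{equation}\label{kernel}
\delta\hat x_1(t_2)=\int_s^{t_2}\kappa(t)\,\delta w(t)\,dt+\kappa_*\,\delta w(t_2).
\end{equation}
The row vectors $\kappa(t)$ and $\kappa_*$ do not depend on $s$. They depend continuously on $y$ in the uniform norm.

Choose a drift profile $\chi$ supported in $(t_1,\infty)$ with $\chi(t_2)=2K+3$. Let $R(y)$ be the value of \eqref{kernel} for $s=t_1$ and
\[
\delta w(t)=\chi(t)\,\partial_\theta W(\theta^*,y(t))e_1 .
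\]
We claim that $R(y^*)\ne0$. Run the closed loop from $z^*$ with deviation $d^*$ and source $\theta^*+\epsilon\chi e_1$. Let $\delta y$ be the derivative of its sensor path at $\epsilon=0$. By linearity of the variational equation, $\partial_\epsilon\hat x_1(t_2)$ is the sum of two terms. The first is $R(y^*)$. The second is the derivative of $\hat x_1(t_2)$ for the stationary source $\theta^*$ and the prescribed path $y^*+\epsilon\,\delta y$. The second term is zero by Lemma \ref{l:paths}. So Lemma \ref{l:steady}(b) gives $R(y^*)\ge1$.

\emph{Step 3: choice of the path.} Divide $[t_1,t_2]$ into $J$ equal steps with endpoints $s_0,\dots,s_J$. We take $y=u_j$ on $[s_j,s_{j+1})$ and $y(t_2)=u_J$, where $|u_j-y^*(s_j)|<1/J$. As $J\to\infty$, these paths tend uniformly to $y^*$. Put $W_j=\partial_\theta W(\theta^*,u_j)$ and
\begin{align*}
V_j&=\{v:\ \text{some }(\zeta,v)\in P\text{ gives }\delta\xi(s_j)=0\},\\
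V_j^0&=\{v\in V_j:\ v_1=0\}.
\end{align*}
These spaces depend only on $u_0,\dots,u_{j-1}$. We may therefore choose the $u_j$ in turn by Lemma \ref{l:rank}.

If $\dim V_j\le p$, choose $u_j$ so that $W_j$ is injective on $V_j$, and let $y=y^*$ after $s_j$. A variation $(\zeta,v)\in P$ with $\delta\xi(s_j)=0$ and $\delta w(s_j)=W_jv=0$ then has $v=0$. It also has $\zeta=0$, because the transition matrix is invertible. In this case the lemma holds with $s=s_j$.

If $\dim V_j>p$, then $\dim V_j^0\ge p$. Choose $u_j$ with
\begin{equation}\label{onto}
W_jV_j^0=\R^p,
\end{equation}
and continue.

\emph{Step 4: the first case must occur.} Suppose that, for arbitrarily large $J$, the second case occurs at every $j=0,\dots,J$. Put $\kappa_j=\int_{s_j}^{s_{j+1}}\kappa\,dt$ for $j<J$, and $\kappa_J=\kappa_*$. By \eqref{first} and \eqref{kernel},
\[
\sum_{i=j}^J\kappa_iW_iv=0\qquad\text{for all }v\in V_j^0 .
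\]
Taking $j=J,J-1,\dots,0$ and using \eqref{onto}, we obtain $\kappa_j=0$ for every $j$. Consequently
\[
R(y)=\sum_{j<J}\int_{s_j}^{s_{j+1}}\big(\chi(t)-\chi(s_j)\big)\kappa(t)W_je_1\,dt ,
\]
which is $O(1/J)$. But $R(y)\to R(y^*)\ge1$, a contradiction. \done

\begin{thm}\label{t:lower}
Let Assumptions \ref{a:field} and \ref{a:scheme} hold, with any $\eta>0$ and any $r\ge0$. If $n+p<N$, then
\[
\lim_{\epsilon\downarrow0}E(\epsilon)/\epsilon=\infty .
\]
\end{thm}
\pf Otherwise the hypothesis of Lemma \ref{l:steady} holds. Lemma \ref{l:main} then gives an injective linear map from a space of dimension at least $N$ into $\R^{n+p}$. \done

\begin{cor}\label{c:order}
For the field \eqref{quad}, any $\eta>0$ and $1\le p<N$, the least order of a drift robust scheme satisfying Assumption \ref{a:scheme} is
\[
\frac{(m+1)(m+2)}2-p .
\]
The same holds when the commanded path is a prescribed $\bar y$ satisfying Assumption \ref{a:path}, provided $0<\eta\le\eta_0$.
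\end{cor}
\pf Combine Theorems \ref{t:upper} and \ref{t:lower}. For the first statement with $\eta>\eta_0$, put $\mu=\eta/\eta_0$. Use the path $\mu\bar y$ and the basis $\phi(y/\mu)$ of the quadratic polynomials. \done

\subsection{Stationary Extremum}

For stable schemes the obstruction appears without any drift, and we can identify what the state contains.

\begin{thm}\label{t:model}
Let Assumptions \ref{a:field} and \ref{a:scheme} hold with $\eta>0$, and let the scheme be stable.

(i) If $n+p<N$, then $\hat x(t)$ fails to converge to $x$ for some stationary source and some $d\in\D_\eta$.

(ii) If the scheme is unbiased, then there are $d\in\D_\eta$, times $\sigma_l\to\infty$, a nonempty open set $\Theta_0\subset\Theta$ and a $C^1$ map $\Lambda:\R^{n+p}\to\R^N$ such that
\[
\Lambda\big(\xi(\sigma_l),w(\sigma_l)\big)\longrightarrow\theta
\]
for every stationary source $\theta\in\Theta_0$. In particular, for \eqref{quad}, $\Lambda$ recovers the entire Hessian.
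\end{thm}
\pf Suppose $E(0)=0$, and fix $d\in\D_\eta$. By \eqref{stable}, the error for a stationary source is Lipschitz in $\theta$, uniformly in time. Since $\Theta$ is bounded, this error tends to zero uniformly on $\Theta$. Now compare, at time $t$, a source in $\mathcal S_\epsilon$ with the stationary source frozen at $\theta(t)$. By \eqref{stable},
\begin{equation}\label{frozen}
|\xi(t)-\xi'(t)|\le M\epsilon/\lambda^2 .
\end{equation}
Hence $E(\epsilon)\le K\epsilon$ for some $K$, and (i) follows from Theorem \ref{t:lower}.

For (ii), let $\xi^0(t,\theta)$ be the state for $d=0$ and a stationary source $\theta$. It is Lipschitz in $\theta$, uniformly in $t$. Passing to a subsequence of $\tau_l$, we may assume that $\xi^0(\tau_l,\cdot)$ converges uniformly to a Lipschitz map $\pi$. In the proof of Lemma \ref{l:steady}, stability lets us choose $l(j)$ so large that $|\xi^j-\xi^0(\tau_{l(j)},\theta)|<1/j$. Thus $Z$ can be taken to be the graph of $\pi$.

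Take $S$, $y$ and $s$ from Lemma \ref{l:main}. Let $S'$ and $z'$ be the images of $S$ and $z_1$ under the flow driven by $y$ from $t_1$ to $s$, after shrinking $S$ if needed. By \eqref{alpha} and \eqref{out}, there is a deviation $d^\sharp\in\D^\circ$ of the form in \eqref{gamma} that takes $z^*$ to $z'$ at time $s$, with the sensors then at $y(s)$.

We claim that $X(s,z,d^\sharp)\in S'$ for all $z\in Z$ near $z^*$. By \eqref{in}, this point has the form $\Gamma(s,z,\alpha')$, and it is close to $z'$. Solve \eqref{alpha} backward from $\alpha(s)=\alpha'$. The resulting curve $\Gamma(t,z,\alpha(t))$ is a solution driven by $y$, so it stays close to the one through $z'$. By \eqref{embed}, $\alpha(t)$ and $c(t)$ stay close to their values on that solution. Hence they remain in the domain of \eqref{tangent} back to time $t_1$, and $\alpha(t_1)$ is close to zero. So $\Gamma(t_1,z,\alpha(t_1))\in S$, which proves the claim.

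With $k$ taken from the limit scheme, define
\[
O(\xi,\theta)=\big(\xi,\ W(\theta,k(s,\xi)+d^\sharp(s))\big).
\]
The kernel of its differential at $z'$ consists of the vectors $(0,v)$ with $\partial_\theta W(\theta^*,y(s))v=0$. By Lemma \ref{l:main}, this kernel meets $T_{z'}S'$ only in zero. So $O$ embeds a neighbourhood of $z'$ in $S'$ into $\R^{n+p}$. Hence there is a $C^1$ map $\Lambda$ on $\R^{n+p}$ with $\Lambda(O(\xi,\theta))=\theta$ on a smaller such neighbourhood.

Finally, thin out the $\tau_l$ so that their gaps tend to infinity and the shifts $d^\sharp(\cdot-\tau_l)$ have disjoint supports. Put $d=\sum_ld^\sharp(\cdot-\tau_l)\in\D_\eta$ and $\sigma_l=\tau_l+s$. By \eqref{stable}, $\xi(\tau_l)\to\pi(\theta)$ for this deviation. Therefore
\[
(\xi(\sigma_l),w(\sigma_l))\to O\big(X(s,(\pi(\theta),\theta),d^\sharp)\big).
\]
The claim now gives (ii), with $\Theta_0$ a neighbourhood of $\theta^*$. \done

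\subsection{Lipschitz Schemes}
\label{sub:lip}

Saturations, dead zones and piecewise linear networks are not $C^1$. For stable schemes, they do not lower the order when the deviation is limited only in amplitude.

\begin{thm}\label{t:lip}
Let $r=0$. Then Theorem \ref{t:model}(i) remains true if Assumption \ref{a:scheme}(i) is replaced by the following: on $[0,\infty)\times C$, for every compact $C$, the maps $f,h,k$ are bounded, uniformly continuous, and Lipschitz in $(\xi,y,w)$ uniformly in $t$.
\end{thm}
\pf Suppose $n+p<N$ and $E(0)=0$. Form a limit scheme, now without convergence of derivatives, and define $\pi$ as above. Repeating a given $d\in\D^\circ$ at widely spaced times $\tau_l$ shows that the limit scheme started at $\pi(\theta)$ has $\hat x\equiv x$ for the stationary source $\theta$. By \eqref{frozen}, its error for the source $\theta+\epsilon\chi e_1$ is then at most $K\epsilon$ for small $\epsilon$. Here $K$ does not depend on $d$ or $\chi$.

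Put $t_2=K+2$, and take a drift profile with $\chi(t_2)=K+1$. Since $r=0$, both facts hold at time $t_2$ for every piecewise continuous $d$ with $\sup|d|<\eta$. To see this, approximate $d$ in $L^1[0,t_2]$ by elements of $\D^\circ$ with the same value at $t_2$. Let $y^*$ be the path for $d=0$ and some stationary $\theta_0\in\Theta$. Consider a run driven by $y$, with $\theta$ near $\theta_0$, $\epsilon$ small and $y$ uniformly near $y^*$. It has $\sup|y-k|<\eta$ on $[0,t_2]$, so both facts apply to it.

Consider step paths on $[0,t_2]$ as in Step 3 of Lemma \ref{l:main}, with $J$ large and all $u_j$ rational. For each such path, the state $\xi_j(\theta)$ at time $s_j$ for a stationary source is Lipschitz near $\theta_0$. There are countably many of these maps. By Rademacher's theorem, they are all differentiable at some $\theta^*$ near $\theta_0$. The space $V_j=\ker\partial_\theta\xi_j(\theta^*)$ has dimension greater than $p$ and depends only on $u_0,\dots,u_{j-1}$. By Lemma \ref{l:rank}, we can choose the $u_j$ so that \eqref{onto} holds for all $j$.

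Start from $\pi(\theta^*)$, and let the source equal $\theta^*+\epsilon\chi(s_j)e_1$ on step $j$, where step $J$ is the instant $t_2$. Put $a_{-1}=0$. By \eqref{onto}, choose $a_j\in a_{j-1}+V_j^0$ with $W_ja_j=\chi(s_j)W_je_1$. We show by induction that
\[
\xi(s_j)=\xi_j(\theta^*+\epsilon a_{j-1})+o(\epsilon).
\]
This is clear for $j=0$. If it holds at $j$, we may replace $a_{j-1}$ by $a_j$, since their difference lies in $V_j$. The readings on step $j$ agree up to $o(\epsilon)$ with those of the stationary source $\theta^*+\epsilon a_j$. Gronwall's inequality gives the formula at $j+1$.

At $j=J$, the same comparison gives $\hat x_1(t_2)=x_1^*+o(\epsilon)$, since the first coordinate of $a_J$ is zero. Replacing the stepped source by $\theta^*+\epsilon\chi e_1$ changes the output by at most $C\epsilon/J$, with $C$ independent of $J$. Letting $\epsilon\to0$ yields $K+1\le K+C/J$, which is false for large $J$. \done

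\section{Examples}
\label{sec:examples}

Example 1: The simulations in \cite{dff} use $m=2$, $p=1$ and $\bar y=(\sin4t+\sin5t,\ \sin2t+\sin3t)$. The highest frequencies of $1,\bar y_2,\bar y_1,\bar y_2^2,\bar y_1\bar y_2,\bar y_1^2$ are $0,3,5,6,8,10$. They are distinct, so Assumption \ref{a:path} holds. The scheme of \cite{dff} has $11$ states. By Corollary \ref{c:order}, the least order is $5$ for every sufficiently small $\eta>0$. By Theorem \ref{t:exact}, $3$ states suffice when $\eta=0$. For general $m$ and $\eta>0$, Corollary \ref{c:order} rules out an extension of the diagonal model of \cite{dff} to unknown principal axes with $O(m)$ states, within the class of Assumption \ref{a:scheme}.

Example 2: Add to \eqref{quad} all monomials in $y-x$ of degrees $3$ to $q$, with unknown coefficients. Then $N=\binom{m+q}{q}$. If $\partial_\theta F\,v$ vanishes identically, its terms linear in $y-x$ give $H\delta x=0$, and the remaining terms then give $v=0$. So Assumption \ref{a:field} holds, and Theorem \ref{t:lower} requires $\binom{m+q}{q}-p$ states. Each further unknown Taylor coefficient raises the lower bound by one, however small it is known to be.

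Example 3: Let $F$ be a sum of $q$ Gaussian peaks with distinct centres, whose centres, positive heights and positive definite shape matrices are unknown. Then $N=q(m+1)(m+2)/2$. For $v\ne0$, we have $\partial_\theta F\,v=\sum_iP_ie^{Q_i}$, where the polynomials $P_i$ are not all zero and the quadratics $Q_i$ have nonconstant differences. Comparing growth along a generic line shows that this analytic function is not zero. So Assumption \ref{a:field} holds. By Theorem \ref{t:lower}, drift robust tracking of one coordinate of one peak requires at least $N-p$ states, a count that includes every parameter of the other peaks.

\section{Conclusion}
\label{sec:conclusion}

For uniformly $C^1$ schemes with bounded state that tolerate small path deviations, drift robust localization of a quadratic maximum with $p<N$ sensors needs exactly $N-p$ states, where $N=(m+1)(m+2)/2$. This many states already identify the whole field, and each added sensor saves exactly one. A stable unbiased scheme in this class must locally encode the Hessian. The lower bound extends to every family of fields that satisfies Assumption \ref{a:field}.

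The results do not cover discontinuous or event-triggered schemes, unbounded gains, or schemes that also measure derivatives of the sensor position. The size of the smallest attainable bias, as a function of $\eta$ and of an order $n<N-p$, also remains open.

\end{document}
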